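# Exact Regret Exponents for Regularized Robust Reinforcement Learning with Online Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In a regularized robust Markov decision process, an adversary may alter the transition kernel at a price of $\beta$ times a divergence. For the $\chi^2$ divergence, existing online regret bounds either assume a bounded ratio of worst-case to nominal visitation or grow exponentially with the horizon. We determine the minimax regret with no such assumption. With $S$ states, $A$ actions, horizon $H$ and $K$ episodes, where $SAH\le K\le\exp(cH^{1/3})$, it is
$$\widetilde\Theta\Big(HK\,(SAH/K)^{\min\{1/2,\;2\beta/H\}}\Big).$$
Thus robustness is statistically free for $\beta\ge H/4$, although the visitation ratio can be exponential in $H$ there. Below this threshold, the exponent of $K$ increases continuously from $1/2$ to $1$. The main step is a sharp, horizon-free inequality: an event of nominal probability $x$ has worst-case probability at most $110\,x^{\min\{1/2,\,2\beta/H\}}$. The upper bound is attained in polynomial time, and all results extend to power divergences of order at least two.

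## 1 Introduction

A robust MDP asks for a policy that performs well when the deployment dynamics differ from the nominal dynamics seen in training. In the constrained formulation (CRMDP), an adversary picks the dynamics from a ball. In the regularized formulation (RRMDP), it picks any dynamics and pays $\beta$ times their divergence from the nominal ones (Yang et al., 2023; R. Zhang et al., 2024).

An online learner samples only the nominal environment, so it may rarely see the states that the adversary favors. He et al. (2025) measure this *information deficit* by the supremal visitation ratio $C_{vr}$, the largest factor by which the adversary inflates the probability of a state. For $\chi^2$-regularized MDPs they prove regret
$$\widetilde O\Big((1+H/\beta)\big(C_{vr}S^2AH^2+\sqrt{C_{vr}S^3AH^4K}\big)\Big),\tag{1}$$
and they assume that $C_{vr}$ is polynomial, just as they do for CRMDPs.

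A regularized adversary, however, pays for every change. With the KL penalty this alone gives $C_{vr}\le e^{H/\beta}$ over deterministic policies, which is a constant when $\beta$ is proportional to the range $H$ of the return. Since $\chi^2\ge\mathrm{KL}$, the $\chi^2$ adversary pays even more, and one might expect it to be easier to learn against. This leads to our question.

> *How large an information deficit can a paying adversary create, and what regret does it force?*

The expectation turns out to be wrong, and the answer is an explicit power law. Our contributions are the following.

- **A sharp visitation inequality.** For every fixed $H/\beta$, the $\chi^2$ adversary can make $C_{vr}$ exponential in $H$ (Proposition 5.1). Nevertheless, it can raise a probability $x$ to at most $110\,x^{1/\kappa}$, where $\kappa=\max\{2,H/(2\beta)\}$ (Theorem 5.2).
- **An upper bound without coverage.** A polynomial-time algorithm has regret $\widetilde O(HK(SAH/K)^{1/\kappa})$ on every instance and for every $K$ (Theorem 5.4). For $\beta\ge H/4$ this is the non-robust minimax rate $\sqrt{H^3SAK}$. The same algorithm also improves the leading term of (1) by a factor of $S$.
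- **A matching lower bound.** The rate is optimal in $S,A,H,K$ and $\beta$ jointly, up to logarithms, once $H\gtrsim\log^3K$ (Theorem 5.6). For example, at $\beta=H/6$ the best regret that is polynomial in $H$ grows as $K^{2/3}$. The stronger KL adversary allows $\sqrt K$ at the same $\beta$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $Pg=\sum_sP(s)g(s)$. The oscillation of a vector $g$ is $\max g-\min g$. The letter $C$ denotes absolute constants, and $\widetilde O,\widetilde\Theta$ hide logarithmic factors.

## 2 Related Work

**Online robust MDPs.** Lu et al. (2024) show that online CRMDPs with total variation balls can force linear regret. They and Liu and Xu (2024) obtain sublinear regret under fail-state conditions. Ghosh et al. (2025) study CRMDPs with $\chi^2$ and KL balls. RRMDPs have been analyzed with a simulator or with offline data (Yang et al., 2023; R. Zhang et al., 2024; Panaganti et al., 2024). The closest work is He et al. (2025), whose model and regret criterion we adopt. Their $\Omega(\sqrt{C_{vr}K})$ lower bound uses two-step instances. It does not address what happens over a long horizon at a given price $\beta$.

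**Recursive risk measures.** The regularized Bellman operator is an optimized certainty equivalent (Ben-Tal and Teboulle, 2007). The KL penalty gives entropic risk, with regret $e^{O(H/\beta)}\mathrm{poly}(S,A,H)\sqrt K$ (Fei et al., 2021). The $\chi^2$ penalty gives the monotone mean–variance criterion (Maccheroni et al., 2009). For this criterion, the $\sqrt K$ bounds of Xu et al. (2023) and Liang and Luo (2023) are exponential in $H$. Xu et al. leave open the exponential gap to their lower bound, and Remark 5.8 addresses it. Mortensen and Talebi (2026) study the discounted problem with a simulator.

Slow polynomial rates also occur in one-step robust optimization over power-divergence balls of order below two (Duchi and Namkoong, 2021). In our setting each one-step likelihood ratio is bounded, and the slow rate comes from composing many steps.

**Techniques.** Theorem 5.2 is a reverse Hölder inequality of weak type. Such inequalities are classical for exponentials of BMO martingales (Kazamaki, 1994), and the use of a Bellman function to find sharp exponents is standard in harmonic analysis (e.g., Vasyunin, 2004). To our knowledge, the function and the exponent found here are new. Our algorithm borrows the monotone bonus of Z. Zhang et al. (2021), and the doubling batches and profile counting of Z. Zhang et al. (2024). Our lower bound joins the tree of Domingues et al. (2021) to a rarely traversed chain. Du et al. (2023) use a chain for a similar purpose with iterated CVaR.

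## 3 Preliminaries

**Regularized robust MDP.** An instance has finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$, nominal kernels $P^o_h(\cdot|s,a)$ and deterministic rewards $r_h(s,a)\in[0,1]$. Let $B\in(0,H]$ bound the total reward of every path of positive nominal probability, from any starting step and state. The choice $B=H$ is always valid and is the one used in the introduction.

Throughout, $\alpha\ge1$, and the penalty is the power divergence
$$D_\alpha(P'\|P)=\frac1\alpha\Big(P\big[(P'/P)^{1+\alpha}\big]-1\Big),$$
which is infinite unless $P'\ll P$. The case $\alpha=1$ is $\chi^2$. Define
$$\mathcal R_P(V)=\min_{P'}\{P'V+\beta D_\alpha(P'\|P)\}.$$
This operator is monotone and continuous, and $\min V\le\mathcal R_P(V)\le PV$. The robust value of a Markov policy is given by $V^\pi_{H+1}=0$ and
$$V_h^\pi(s)=\sum_a\pi_h(a|s)\big[r_h(s,a)+\mathcal R_{P_h^o(\cdot|s,a)}(V^\pi_{h+1})\big].$$
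The optimal value $V^*$ satisfies the same recursion with a maximum over $a$. All values lie in $[0,B]$. Our results are expressed through
$$\lambda=\frac{(1+\alpha)\beta}{\alpha},\qquad\kappa_0=\frac B\lambda,\qquad\kappa=\max\{2,\kappa_0\}.$$
For $\chi^2$ we have $\kappa_0=B/(2\beta)$. Rescaling $r$, $B$ and $\beta$ together rescales all values and leaves $\kappa_0$ unchanged.

We use the standard dual form of $\mathcal R_P$. Let
$$\ell_\eta(v)=\Big(1+\frac{\eta-v}\lambda\Big)_+^{1/\alpha},\qquad g_\eta(v)=\eta+\beta-\beta\,\ell_\eta(v)^{1+\alpha}.$$
Then $\partial_vg_\eta=\ell_\eta$ and $\partial_\eta g_\eta=1-\ell_\eta$.

**Lemma 3.1 (Dual formulation).** *Let $V\in[0,B]^{\mathcal S}$. There is $\eta\in[0,B]$ such that $L=\ell_\eta(V)$ satisfies $PL=1$. The unique minimizer in $\mathcal R_P(V)$ is $P^w=LP$, and*
$$\mathcal R_P(V)=Pg_\eta(V)=\max_{\eta'}Pg_{\eta'}(V).$$
*With $\zeta=(PL^{1+\alpha}-1)/(1+\alpha)\ge0$,*
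$$\mathcal R_P(V)=\eta-\lambda\alpha\zeta,\qquad P^wV=\mathcal R_P(V)-\lambda\zeta.\tag{2}$$

**Visitation.** Fix a policy $\pi$ and an initial state. Let $\mathbb P^\pi$ be the nominal law of the trajectory. Let $\mathbb Q^\pi$ be its law when each kernel is replaced by the minimizer for $V^\pi_{h+1}$. Their step-$h$ state marginals are $\mathrm d_h^\pi$ and $\mathrm q_h^\pi$. The ratio $C_{vr}$ is the supremum of $\mathrm q_h^\pi(s)/\mathrm d_h^\pi(s)$ over policies, steps, states and permitted initial states.

**Learning goal.** The learner knows $\mathcal S,\mathcal A,H,K,B,\alpha,\beta$. In episode $k$ it receives an initial state $s_1^k$, runs a Markov policy $\pi^k$ in the nominal environment, and observes the states and rewards. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big].$$

## 4 Batched Optimistic Dual Iteration (BODI)

We describe the algorithm in units where $B=1$. Given $K\ge2$ and $\delta\in(0,1)$, set
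$$M=1+\kappa,\qquad\iota=\log(8SAHK^2/\delta),\qquad\mathcal G=\{0,1/K,\dots,1\}.$$
On $[0,1]^2$, the function $g_\eta(v)$ is $M$-Lipschitz in each argument.

The successive transitions observed at a triple $z=(h,s,a)$ are split into batches. Batch $j\ge1$ has size $n_j=2^{j-1}$. The *level* of $z$ is its number of completed batches. If the level is $j\ge1$, let $\widehat P$ be the empirical distribution of batch $j$, and put
$$\mathrm{UCB}_z(g)=\min_{0<x\le1/(2M)}\Big\{\widehat Pg+x\,\mathrm{Var}_{\widehat P}(g)+\frac{4\iota}{x\,n_j}\Big\}.$$

**Algorithm 1 (BODI).** For $k=1,\dots,K$:

1. Set $\widehat V^k_{H+1}=0$.
2. For $h=H,\dots,1$ and each $z=(h,s,a)$, set $\widehat Q_h^k(s,a)=1$ if $z$ has level $0$. Otherwise set
$$\widehat Q_h^k(s,a)=\min\Big\{1,\ r_h(s,a)+\max_{\eta\in\mathcal G}\mathrm{UCB}_z\big(g_\eta(\widehat V^k_{h+1})\big)\Big\}.$$
Let $\widehat V_h^k(s)=\max_a\widehat Q_h^k(s,a)$, and let $\pi_h^k(s)$ be a maximizer.
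3. Run $\pi^k$ and update the batches.

**Algorithm interpretation.** The dual form writes the robust backup as a maximum of ordinary expectations. BODI replaces each expectation by a Bernstein-type upper bound that is monotone in its argument. Since $g_0\ge0$ on $[0,1]$, all estimates lie in $[0,1]$. The minimum over $x$ has a closed form, so an episode costs $O(S^2AHK)$ operations.

## 5 Theoretical Results

### 5.1 Learnability of Online RRMDPs

Consider first the KL penalty and a deterministic policy. The worst-case likelihood ratio at step $h$ is $\exp\big((V_h^\pi(s_h)-r_h-V^\pi_{h+1}(s_{h+1}))/\beta\big)$. The product over $h$ telescopes and is at most $e^{B/\beta}$. Power divergences behave differently at every price.

**Proposition 5.1.** *Fix $\alpha$ and any value of $B/\beta>0$. There is $c>0$ such that, for every even $H$, some three-state instance has $C_{vr}\ge e^{cH}$.*

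A power law takes the place of the linear bound $\mathrm q\le C_{vr}\,\mathrm d$.

**Theorem 5.2 (Visitation inequality).** *For every instance, every deterministic Markov policy $\pi$, every initial state and every set $\mathcal E$ of trajectories,*
$$\mathbb Q^\pi(\mathcal E)\le110\;\mathbb P^\pi(\mathcal E)^{1/\kappa}.$$
*In particular, $\mathrm q_h^\pi(s)\le110\,\mathrm d_h^\pi(s)^{1/\kappa}$. If $\kappa_0\ge2$, no larger exponent is valid with a constant independent of $H$.*

**Remark 5.3.** The extremal instance explains the exponent. It has a state of value about $B-\lambda$, with one exit of value about $B$ and one exit of value $0$. Nominally, the process leaves this state at rate about $\kappa_0\gamma$, for a small $\gamma$. The adversary closes the good exit and raises the rate of the bad exit to $\gamma$. Its penalty exactly offsets the value it destroys, so the step can be repeated. After $n$ steps, the state has nominal probability about $e^{-\kappa_0\gamma n}$ and worst-case probability about $e^{-\gamma n}$.

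### 5.2 Regret Bounds for Regularized Robust MDPs

Let $\Gamma=\min\{\log K,\ \kappa/(\kappa-2)\}$, with $\Gamma=\log K$ when $\kappa=2$.

**Theorem 5.4 (Regret upper bound).** *On every instance, with probability at least $1-\delta$, BODI satisfies both*
$$\mathrm{Regret}(K)\le C\,\Gamma\,BK\Big(\frac{SAH\iota^3}K\Big)^{1/\kappa}\tag{3}$$
*and*
$$\mathrm{Regret}(K)\le C\kappa\,\iota\,BH\sqrt{C_{vr}SAK}.\tag{4}$$

Dividing (3) by $K$ gives a sample complexity bound.

**Corollary 5.5.** *If $K\ge SAH\iota^3(C\Gamma/\epsilon)^\kappa$, then with probability at least $1-\delta$ the average suboptimality of $\pi^1,\dots,\pi^K$ is at most $\epsilon B$. For fixed $\kappa$, this takes $\widetilde O(SAH/\epsilon^\kappa)$ episodes.*

The next result shows that (3) cannot be improved.

**Theorem 5.6 (Regret lower bound).** *Let $S\ge5$, $A\ge2$, $K\ge SAH$, $B\in(0,H]$ and $\beta>0$. Suppose $u:=\sqrt{\alpha\log K/H}\le1/16$. For every algorithm there is an instance with known rewards and a fixed initial state on which*
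$$\mathbb E[\mathrm{Regret}(K)]\ge\frac{BK}{2000}\Big(\frac{SAH}K\Big)^{(1+5u)/\kappa}.$$
*The same bound divided by $K$ holds, on some instance, for the expected suboptimality of any policy output after $K$ episodes. Randomized policies are allowed.*

**Corollary 5.7 (Minimax regret).** *If $S\ge5$, $A\ge2$, $K\ge SAH$ and $H\ge256\,\alpha\log^3K$, then the minimax expected regret is*
$$BK\Big(\frac{SAH}K\Big)^{\min\left\{\frac12,\ \frac{(1+\alpha)\beta}{\alpha B}\right\}}$$
*up to a factor $O(\log^{5/2}K)$.*

*Proof.* For the upper bound, take $\delta=1/K$ in (3). For the lower bound, $u\log K\le1/16$, so $(SAH/K)^{5u/\kappa}\ge e^{-1}$. ∎

**Remark 5.8.** Some relation between $H$ and $K$ is necessary in the lower bound. Indeed $C_{vr}\le(1+\kappa)^H$, so (4) restores the rate $\sqrt K$ when $H$ is fixed and $K\to\infty$. Theorem 5.6 gives the exponent $(1+o(1))/\kappa$ throughout the range $\log K=o(H)$. It has two further consequences.

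1. Fix $B/\beta$ and take $H$ polylogarithmic in $K$. Then no bound of the form $\mathrm{poly}(S,A,H)\,K^a$ holds with $a<1-1/\kappa$.
2. Take $\alpha=1$, $B=H\ge4\beta$ and $SAH\le K\le e^{H/256}$. Then the regret is at least $e^{-\beta/64}HK/2000$. So for fixed $\beta$, every $\sqrt K$ bound for the recursive mean–variance criterion must carry a factor $e^{\Omega(H)}$, as the bound of Xu et al. (2023) does.

## 6 Conclusion

The price paid by a power-divergence adversary does not keep the visitation ratio polynomial. It does enforce a power law between nominal and worst-case probabilities, and the exponent of that law determines the minimax regret. For $\chi^2$, the transition away from the non-robust rate occurs exactly at $\beta=B/4$. We have not determined the exponent for $0<\alpha<1$, between KL and $\chi^2$, or the crossover to $\sqrt K$ when $K$ is exponential in $H$.

---

## A Proofs of Lemma 3.1 and Proposition 5.1

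**Proof of Lemma 3.1.** The map $\eta\mapsto P\ell_\eta(V)$ is continuous, at most $1$ at $\eta=0$, and at least $1$ at $\eta=B$. Hence the required $\eta$ exists. Differentiating in $t$ and using $\lambda-\beta/\alpha=\beta$ gives
$$\min_{t\ge0}\Big\{tv+\frac\beta\alpha(t^{1+\alpha}-1)-(\eta'+\lambda)(t-1)\Big\}=g_{\eta'}(v),$$
with the minimum at $t=\ell_{\eta'}(v)$. Substitute $t=P'/P$ and $v=V$, and average under $P$. This yields
$$P'V+\beta D_\alpha(P'\|P)\ge Pg_{\eta'}(V),$$
with equality for $\eta'=\eta$ and $P'=LP$. Uniqueness follows from strict convexity. Finally, $Pg_\eta(V)=\eta-\beta(1+\alpha)\zeta$ and $\beta D_\alpha(P^w\|P)=\lambda\zeta$, which give (2). ∎

**Proof of Proposition 5.1.** Use states $\mathsf{top},\mathsf{mid},\mathsf{bot}$ and start at $\mathsf{mid}$. Actions have no effect, and $\mathsf{top}$ and $\mathsf{bot}$ are absorbing. Let $P$ be uniform on the three states. By continuity, there is $y\in[0,B/2]$ with $\mathcal R_P(B/2,y,0)=y$.

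In the first $H/2$ steps, rewards are zero and $\mathsf{mid}$ moves according to $P$. Afterwards $\mathsf{mid}$ is absorbing, and the three states pay $B/H$, $2y/H$ and $0$ per step. The value vector is then $(B/2,y,0)$ at every step $h\le H/2+1$.

By (2), $L(\mathsf{mid})^\alpha=1+(\eta-y)/\lambda=1+\alpha\zeta$. We have $\zeta>0$, because $L\equiv1$ would force the value vector to be constant. By scaling, $y$ can be chosen so that $\zeta$ depends only on $\alpha$ and $B/\beta$. The visitation ratio of $\mathsf{mid}$ at step $H/2+1$ equals $(1+\alpha\zeta)^{H/(2\alpha)}$. ∎

## B Proof of Theorem 5.2

In this section we rescale so that $\lambda=1$. Values then lie in $[0,\kappa_0]\subseteq[0,\kappa]$. Set
$$\theta=\frac1{\kappa-1}\in(0,1],\qquad p=1+\theta=\theta\kappa,\qquad\omega=1+\frac1\alpha.$$
On $[0,\kappa]$ define
$$c(y)=\min\Big\{\theta,\frac{1+\theta\omega}{y+\omega}\Big\},\qquad\phi(y)=\exp\Big(\frac1\alpha\int_0^yc(x)\,dx\Big),\qquad\Phi(y)=y\,\phi(y).$$
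These functions have the following properties.

- We have $c(y)=\theta$ exactly when $y\le\kappa-1$.
- Since $c$ is nonincreasing, $\log\phi$ is concave.
- Since $\phi$ and $y\,c(y)$ are nondecreasing, so is $\Phi'(y)=\phi(y)(1+y\,c(y)/\alpha)$. Hence $\Phi$ is increasing and convex.
- We have $y\le\Phi(y)\le e^py$.

### B.1 The One-Step Inequality

**Lemma B.1 (Bellman function).** *In the setting of Lemma 3.1, $P[L^p\,\Phi(V)]\le\Phi(\mathcal R_P(V))$.*

*Proof.* Write $c=c(\eta)$, $b=p-c\ge1$ and $t_0=(\eta+1-\kappa)_+\in[0,1]$. Since $V\le\kappa$ and $\alpha\ge1$, we have $L\ge t_0^{1/\alpha}\ge t_0$. The definition of $c$ gives
$$b-1=\theta-c=\frac{c\,t_0}{\kappa-1+\omega}\le\frac{c\,t_0}2.\tag{5}$$

*Step 1: a scalar inequality.* We claim that for all $t>0$ with $t\ge t_0$,
$$t^pe^{-c(t-1)}\le1+b(t-1).\tag{6}$$
By (5), the right side is at least $t-t_0/2>0$. Let $F(t)$ be the logarithm of the right side minus that of the left side. Then $F(1)=0$ and
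$$F'(t)=\frac{t-1}t\cdot\frac{cbt-p(b-1)}{1+b(t-1)}.$$
By (5) and $p\le2$, we have $p(b-1)\le ct_0\le cbt$. So $F$ is minimized at $t=1$, which proves (6).

*Step 2: a pointwise bound.* Where $L>0$, we have $V=1+\eta-L^\alpha$. Concavity of $\log\phi$ and Bernoulli's inequality give
$$\phi(V)\le\phi(\eta)e^{-c(L^\alpha-1)/\alpha}\le\phi(\eta)e^{-c(L-1)}.$$
Combining this with (6) and $V\ge0$,
$$L^p\Phi(V)\le\phi(\eta)\,\big(1+b(L-1)\big)\,(1+\eta-L^\alpha).\tag{7}$$
If $L=0$ at some state, then $t_0=0$ and $b=1$, so both sides vanish there. Thus (7) holds everywhere.

*Step 3: averaging.* Let $m=PL^{1+\alpha}=1+(1+\alpha)\zeta$. By Jensen's inequality under $P^w$,
$$PL^\alpha=P^wL^{\alpha-1}\le m^{1-1/\alpha}\le1+(1-1/\alpha)(m-1).$$
Averaging (7) and using $PL=1$ therefore gives
$$\frac{P[L^p\Phi(V)]}{\phi(\eta)}\le1+\eta-bm+(b-1)PL^\alpha\le\eta-\zeta\big(1+\alpha+\omega(\theta-c)\big).$$
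On the other hand, (2) and the convexity of $\Phi$ give
$$\frac{\Phi(\mathcal R_P(V))}{\phi(\eta)}\ge\frac{\Phi(\eta)-\alpha\zeta\,\Phi'(\eta)}{\phi(\eta)}=\eta-\zeta(\alpha+c\eta).$$
It remains to check that $c\eta\le1+\omega(\theta-c)$. This is the inequality $c\le(1+\theta\omega)/(\eta+\omega)$, which holds by definition. ∎

### B.2 From One Step to Trajectories

Along a trajectory, let $y_h=V_h^\pi(s_h)$. Let $\eta_h,\zeta_h$ be the quantities of Lemma 3.1 at step $h$, and let $L_h$ be the likelihood ratio of the realized transition. Put $\Lambda_h=\prod_{i<h}L_i$, so that $\Lambda_{H+1}=d\mathbb Q^\pi/d\mathbb P^\pi$.

The policy is deterministic and rewards are nonnegative. Hence $y_h\ge\mathcal R_P(V_{h+1}^\pi)$, where $P$ is the kernel played at step $h$. This has three consequences under $\mathbb Q^\pi$.

1. By Lemma B.1, $\Lambda_h^\theta\Phi(y_h)$ is a nonnegative supermartingale. Its initial value is at most $e^p\kappa$.
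2. By (2), $y_h+\sum_{i<h}\zeta_i$ is a supermartingale.
3. Almost surely, by (2),
$$\log L_h\le\frac{L_h^\alpha-1}\alpha=\frac{\eta_h-y_{h+1}}\alpha\le\frac{y_h-y_{h+1}}\alpha+\zeta_h.$$

Fix $t\ge1$, and let $\tau$ be the first $h\le H+1$ with $\Lambda_h>t$, or $\infty$ if there is none. Since $L_h\le1+\kappa\le e^\kappa$, we have $\Lambda_\tau\le te^\kappa$ when $\tau<\infty$. By item 3,
$$\Lambda_{H+1}\le\Lambda_\tau\exp\Big(\kappa+\sum_{h\ge\tau}\zeta_h\Big).$$
So $\Lambda_{H+1}>te^{3\kappa}$ forces both $\tau<\infty$ and $\sum_{h\ge\tau}\zeta_h>\kappa$. By item 2, this sum has conditional expectation at most $y_\tau$ given the history at time $\tau$. Markov's inequality and optional stopping in item 1 now give
$$\mathbb Q^\pi(\Lambda_{H+1}>te^{3\kappa})\le\frac{\mathbb E_{\mathbb Q^\pi}[y_\tau\mathbf 1_{\tau<\infty}]}\kappa\le\frac{\mathbb E_{\mathbb Q^\pi}[\Lambda_\tau^\theta\Phi(y_\tau)\mathbf 1_{\tau<\infty}]}{\kappa\,t^\theta}\le e^pt^{-\theta}.$$
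The final bound is trivial for $0<t<1$. Hence, for all $t>0$,
$$\mathbb Q^\pi(\mathcal E)\le te^{3\kappa}\,\mathbb P^\pi(\mathcal E)+e^pt^{-\theta}.$$
We may assume $\mathbb P^\pi(\mathcal E)>0$. With $t=e^{4-3\kappa}\mathbb P^\pi(\mathcal E)^{-1/p}$, each term equals $e^4\,\mathbb P^\pi(\mathcal E)^{1/\kappa}$. Since $2e^4<110$, the inequality follows. Sharpness is proved in Appendix D.3. ∎

## C Proof of Theorem 5.4

Rescale so that $B=1$, and put $Z=SAH$ and $J=\lfloor\log_2K\rfloor\le\iota$. We generate the process from independent tapes. Each triple $z$ has an infinite i.i.d. sequence of draws from its nominal kernel $P_z$, and the $i$-th visit to $z$ reads the $i$-th draw. Every batch $(z,j)$ is then defined, whether or not it is used. Levels never exceed $J$.

Consider a batch of size $n$ drawn from $P$, and a vector $g$. Write $\sigma^2=\mathrm{Var}_P(g)$ and $\widehat\sigma^2=\mathrm{Var}_{\widehat P}(g)$. Call the batch *$\xi$-accurate for $g$* if, with $\varepsilon=\sqrt{\xi/n}$,
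$$|\widehat Pg-Pg|\le\sqrt2\,\sigma\varepsilon+M\varepsilon^2/3,\qquad|\widehat\sigma-\sigma|\le3M\varepsilon.\tag{8}$$
For a fixed $g$ of oscillation at most $M$, this fails with probability at most $4e^{-\xi}$ (Lemma E.2).

### C.1 Optimism

**Lemma C.1.** *With probability at least $1-4ZKe^{-\iota}$, we have $\widehat V_h^k\ge V_h^*$ for all $k,h$.*

*Proof.* The derivative of $\widehat Pg+x\,\mathrm{Var}_{\widehat P}(g)$ in $g(s)$ is $\widehat P(s)\big(1+2x(g(s)-\widehat Pg)\big)$. For $x\le1/(2M)$, it is nonnegative on the convex set of vectors of oscillation at most $M$. So $\mathrm{UCB}_z$ is monotone on that set.

For $z=(h,s,a)$, let $\eta\in\mathcal G$ be nearest to the dual optimizer for $(P_z,V^*_{h+1})$, and let $g=g_\eta(V^*_{h+1})$. With the stated probability, every batch $(z,j)$ with $j\le J$ is $\iota$-accurate for its $g$. On this event, let $\varepsilon^2=\iota/n_j\ge1/K$. For every $x\in(0,1/(2M)]$,
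$$\mathcal R_{P_z}(V^*_{h+1})\le P_zg+\frac MK\le\widehat Pg+\sqrt2\,\widehat\sigma\varepsilon+6M\varepsilon^2\le\widehat Pg+x\widehat\sigma^2+\frac{4\varepsilon^2}x.$$
Thus $\mathcal R_{P_z}(V_{h+1}^*)\le\mathrm{UCB}_z(g)$. Monotonicity of $g_\eta$ and of $\mathrm{UCB}_z$ completes a backward induction on $h$. ∎

### C.2 Estimation Error

The estimates $\widehat V^k_{h+1}$ depend on the data. We control all of them at once by the profile argument of Z. Zhang et al. (2024), in the following form.

Let $\xi(z,j)$ be the least $\xi\ge\iota$ such that batch $(z,j)$ is $\xi$-accurate for every $g_\eta(\widehat V^k_{h+1})$ with $k\in[K]$ and $\eta\in\mathcal G$. Here $h$ is the step of $z$.

**Lemma C.2.** *With probability at least $1-e^{-\iota}$, $\sum_z\sum_{j=1}^J\xi(z,j)\le4Z\iota^2$.*

*Proof.* A *profile* lists the level of every triple at the start of every episode. It is determined by the first episode, if any, in which each triple has each level $j\in[J]$. All levels are zero in episode 1, so there are at most $K^{ZJ}$ profiles.

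Fix a profile. Compute all estimates, and hence all $\xi(z,j)$, using the batches that this profile prescribes. The estimates at step $h+1$ then depend only on tapes at steps after $h$. Conditionally on those tapes, the variables $\xi(z,j)$ at step $h$ are independent, and for $t\ge0$,
$$\Pr(\xi(z,j)>\iota+t)\le4K(K+1)e^{-\iota-t}\le e^{-t}.$$
So $e^{(\xi(z,j)-\iota)/2}$ has conditional mean at most $2$. Integrating out steps $1,2,\dots,H$ in turn gives
$$\mathbb E\exp\Big(\frac12\sum_{z,j}(\xi(z,j)-\iota)\Big)\le2^{ZJ}.$$
By Markov's inequality and a union bound, the probability that some profile has $\sum\xi>4ZJ\iota$ is at most $(2K)^{ZJ}e^{-3ZJ\iota/2}\le e^{-\iota}$. The realized profile is one of those counted. ∎

For $z=(h,s,\pi_h^k(s))$, define the Bellman excess
$$e_h^k(s)=\Big(\widehat V_h^k(s)-r_h(s,\pi_h^k(s))-\mathcal R_{P_z}(\widehat V^k_{h+1})\Big)_+\in[0,1].$$
This function is determined before episode $k$. Let
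$$X_k=\min\Big\{1,\sum_he_h^k(s_h)\Big\},$$
viewed as a function of the trajectory. Write $\mathbb P^k,\mathbb Q^k$ for the two laws of $\pi^k$ started at $s_1^k$.

**Lemma C.3.** *With probability at least $1-(K+H+2)e^{-\iota}$,*
$$\sum_k\mathbb E_{\mathbb P^k}X_k^2\le CM^2Z\iota^3,\qquad\sum_{k,h}\mathbb E_{\mathbb P^k}\,e_h^k(s_h)^2\le CM^2Z\iota^2.$$

*Proof.* We first bound both sums along the realized trajectories. Fix an episode and drop the index $k$. Let $z_h$ be the triple visited at step $h$, with kernel $P_h$ and level $j_h$. Write $e_h=e_h(s_h)$ and $v_h=\mathrm{Var}_{P_h}(\widehat V_{h+1})$. Put $\varepsilon_h^2=\xi(z_h,j_h)/n_{j_h}$ if $j_h\ge1$, and $\varepsilon_h=0$ otherwise. Let $U=\sum_h\varepsilon_h^2$.

A triple is visited at most once at level $0$, and at most $2n_j$ times at level $j\ge1$. So on the event of Lemma C.2,
$$\sum_kU_k\le8Z\iota^2.\tag{9}$$

*One step.* Suppose $j_h\ge1$, and let $g=g_\eta(\widehat V_{h+1})$ with $\eta\in\mathcal G$. Take $x=\min\{2\varepsilon_h/\widehat\sigma,1/(2M)\}$ in the definition of UCB and apply (8):
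$$\mathrm{UCB}_{z_h}(g)\le\widehat Pg+4\widehat\sigma\varepsilon_h+8M\varepsilon_h^2\le P_hg+6\sigma\varepsilon_h+21M\varepsilon_h^2.$$
Lemma 3.1 gives $P_hg\le\mathcal R_{P_h}(\widehat V_{h+1})$, and the Lipschitz property gives $\sigma\le M\sqrt{v_h}$. Therefore
$$e_h\le6M\sqrt{v_h}\,\varepsilon_h+21M\varepsilon_h^2.\tag{10}$$
Since $e_h\le1$, $v_h\le1/4$ and $M\ge3$, this implies $e_h\le6M\varepsilon_h$. By (9), the realized sum of all $e_h^2$ is at most $Z+CM^2Z\iota^2$.

*Total variance.* Let $W=\sum_hv_h$ and $Y=\sum_he_h$. Because $\mathcal R_P(V)\le PV$, we have $\widehat V_h(s_h)\le r_h+e_h+P_h\widehat V_{h+1}$. Hence
$$\widehat V_h(s_h)^2-(P_h\widehat V_{h+1})^2\le2(r_h+e_h).$$
Let $\psi_h=P_h\widehat V_{h+1}^2-\widehat V_{h+1}(s_{h+1})^2$. Telescoping and $\sum_hr_h\le1$ give
$$W\le\sum_h\psi_h+2+2Y.$$
The $\psi_h$ are martingale differences with $|\psi_h|\le1$ and conditional variance at most $4v_h$. Since $e^t\le1+t+t^2$ for $t\le1$, we get $\mathbb E\exp(\sum_h\psi_h/8-W/16)\le1$. So, with probability at least $1-Ke^{-\iota}$, every episode satisfies $\sum_h\psi_h\le W/2+8\iota$. On this event,
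$$W\le20\iota+4Y.$$

*One episode.* Suppose the episode visits no triple of level $0$. By (10) and the Cauchy–Schwarz inequality,
$$Y\le6M\sqrt{WU}+21MU\le27M\sqrt{\iota U}+Y/2+79M^2U.$$
It follows that
$$X\le54M\sqrt{\iota U}+\min\{1,158M^2U\}\le67M\sqrt{\iota U}.$$
At most $Z$ episodes visit a triple of level $0$. By (9), the realized sum $\sum_kX_k^2$ is at most $CM^2Z\iota^3$.

*Expectations.* Apply Lemma E.3 to the adapted sequence $X_k^2$, and to $e_h^k(s_h^k)^2$ for each $h$. These $H+1$ applications give the claim. The variables $\xi$, which are not adapted, entered only through pathwise inequalities. ∎

### C.3 Change of Measure

The events of Lemmas C.1 and C.3 hold together with probability at least $1-8ZKe^{-\iota}\ge1-\delta$. We work on their intersection.

Fix $k$ and let $\Delta_h=\widehat V_h^k-V_h^{\pi^k}\le1$. By optimism, the regret of episode $k$ is at most $\Delta_1(s_1^k)$. The minimizer $P^w$ for $V_{h+1}^{\pi^k}$ is feasible in the minimization defining $\mathcal R_P(\widehat V^k_{h+1})$. The two penalties cancel, so
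$$\Delta_h(s)\le e_h^k(s)+P^w\Delta_{h+1}.\tag{11}$$
Thus $\Delta_h(s_h)+\sum_{i<h}e_i^k(s_i)$ is a $\mathbb Q^k$-submartingale. Stop it at the first $h$ with $\sum_{i\le h}e_i^k(s_i)>1$, or at $H+1$ if there is none. The stopped value is at most $2X_k$, so
$$\Delta_1(s_1^k)\le2\,\mathbb E_{\mathbb Q^k}X_k.$$

Let $\mu_k=\mathbb E_{\mathbb P^k}X_k^2$. Theorem 5.2 and Markov's inequality give
$$\mathbb E_{\mathbb Q^k}X_k\le\frac1K+110\int_{1/K}^1(\mu_k/t^2)^{1/\kappa}\,dt\le\frac1K+110\,\Gamma\mu_k^{1/\kappa}.$$
By Jensen's inequality and Lemma C.3,
$$\mathrm{Regret}(K)\le2+220\,\Gamma K\big(CM^2Z\iota^3/K\big)^{1/\kappa}.$$
Since $M^{2/\kappa}\le3$, this proves (3).

For (4), iterate (11) without stopping and apply the Cauchy–Schwarz inequality:
$$\mathrm{Regret}(K)\le\sum_{k,h}\mathbb E_{\mathbb Q^k}e_h^k(s_h)\le\Big(KH\,C_{vr}\sum_{k,h}\mathbb E_{\mathbb P^k}e_h^k(s_h)^2\Big)^{1/2}.$$
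The second bound of Lemma C.3 finishes the proof. ∎

## D Proof of Theorem 5.6

### D.1 A Step That Preserves Value

**Lemma D.1.** *Let $\kappa'>1$, $\gamma\in(0,1)$ and $y=(\kappa'-1)/(1+\alpha\gamma)$. Let $V=\lambda\cdot(\kappa',y,0)$ on the states $(\mathsf{top},\mathsf{mid},\mathsf{bot})$. There is a distribution $P$ such that*
$$\mathcal R_P(V)=\lambda y,\qquad P^w=(0,1-\gamma,\gamma),\qquad P(\mathsf{mid})\le(1+\alpha\gamma\kappa')^{-1/\alpha}.$$

*Proof.* Note that $\kappa'-y=(1+\alpha\gamma\kappa')/(1+\alpha\gamma)\ge1$. We may therefore set
$$P(\mathsf{mid})=(1-\gamma)(\kappa'-y)^{-1/\alpha},\qquad P(\mathsf{bot})=\gamma\,(\kappa')^{-1/\alpha},$$
and put the remaining mass on $\mathsf{top}$.

With $\eta=\lambda(\kappa'-1)$ we get $L^\alpha=(0,\kappa'-y,\kappa')$ and $LP=(0,1-\gamma,\gamma)$. In particular $PL=1$, so $\eta$ is the dual optimizer. Moreover,
$$PL^{1+\alpha}-1=\kappa'-1-(1-\gamma)y=(1+\alpha)\gamma y,$$
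so $\zeta=\gamma y$. By (2), $\mathcal R_P(V)=\lambda(\kappa'-1-\alpha\gamma y)=\lambda y$. The bound on $P(\mathsf{mid})$ follows from $(1-\gamma)(1+\alpha\gamma)^{1/\alpha}\le1$. ∎

### D.2 The Family of Instances

The hypotheses give $H\ge256\log K\ge256$ and $1+\log_2S\le H/8$. Let $n\le H/8$ be an integer, chosen below.

The initial state is $\mathsf{mid}$, and the states $\mathsf{top},\mathsf{bot},\mathsf{goal}$ are absorbing. The other $S-4$ states form an $A$-ary tree, filled in breadth-first order, of depth at most $\log_2S$. Each edge is followed deterministically by one action of the parent. The remaining $(S-4)A-(S-5)$ node–action pairs are called *exits*.

At steps $n+1,\dots,n+\lfloor H/4\rfloor$, an agent at $\mathsf{mid}$ chooses whether to wait or to move to the root. At the last of these steps it must move. An *arm* is a pair consisting of a departure time and an exit. Distinct arms correspond to distinct triples $(h,s,a)$, and all have $h\le H/2$. The number $N$ of arms satisfies
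$$4\le SAH/50\le N\le SAH/4.$$
An exit played at a step that corresponds to no arm leads to $\mathsf{bot}$.

We will define instances $\mathcal M_1,\dots,\mathcal M_N$ and a reference instance $\mathcal M_0$, where $\mathcal M_i$ differs from $\mathcal M_0$ only in the transition of arm $i$. Let $\mathbf P_i$ be the law of the whole interaction in $\mathcal M_i$, with expectation $\mathbf E_i$. Let $w^\pi(i)$ be the probability that $\pi$ selects arm $i$ when started at $\mathsf{mid}$ at step $n+1$.

In each of two cases we find $G>0$ such that, for every policy $\pi$ and every $i\in[N]$,
$$V_1^*(\mathsf{mid})-V_1^\pi(\mathsf{mid})\ge G\,(1-w^\pi(i))\ \text{ in }\mathcal M_i,\qquad\frac1N\sum_{i=1}^N\mathrm{TV}(\mathbf P_0,\mathbf P_i)\le\frac14.\tag{12}$$
Then any policy $\pi$ computed from at most $K$ episodes satisfies
$$\frac1N\sum_i\mathbf E_iw^\pi(i)\le\frac1N\sum_i\mathbf E_0w^\pi(i)+\frac14=\frac1N+\frac14\le\frac12.$$
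So its expected suboptimality, averaged over $i$, is at least $G/2$. This applies to each $\pi^k$ and to a final output. It therefore suffices to prove (12) with
$$G\ge\frac B{1000}\Big(\frac{SAH}K\Big)^{(1+5u)/\kappa}.\tag{13}$$

### D.3 The Case $\kappa_0\ge2$

Choose
$$T=\log\frac{4K}N,\quad n=\lceil uH\rceil,\quad\kappa'=\kappa_0\Big(1-\frac nH\Big),\quad x=\frac{\alpha T}n,\quad\gamma=\frac{e^x-1}{\alpha\kappa'}.$$
Then $0<T\le\log K$ and $n\le2uH\le H/8$. It follows that
$$x\le u,\qquad\kappa'\ge\kappa_0(1-2u)\ge\frac74,\qquad\alpha\gamma\le\frac{x(1+x)}{\kappa'}\le u.$$
Take $y$ and $P$ from Lemma D.1. We have $y/\kappa'\ge\frac37\cdot\frac{16}{17}>\frac25$.

The instances are completed as follows.

- At steps $h\le n$, rewards are zero and $\mathsf{mid}$ moves according to $P$ under every action.
- At steps $h>n$, $\mathsf{top}$ pays $B/H$, $\mathsf{bot}$ pays $0$, and every other state pays $\nu=(y/\kappa')B/H$.
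- Every arm leads to $\mathsf{bot}$, except that arm $i$ leads to $\mathsf{goal}$ in $\mathcal M_i$.

Transitions after step $n$ are deterministic, so the adversary cannot change them. In $\mathcal M_i$, the optimal values of $(\mathsf{top},\mathsf{mid},\mathsf{bot})$ at step $n+1$ are therefore $\lambda\cdot(\kappa',y,0)$. By Lemma D.1 they are the same at all earlier steps.

The nominal probability of being at $\mathsf{mid}$ at step $n+1$ is
$$P(\mathsf{mid})^n\le e^{-nx/\alpha}=e^{-T}.\tag{14}$$
Under the worst case for the optimal policy, this probability is $(1-\gamma)^n$. Using $u\le1/16$,
$$-n\log(1-\gamma)\le n\gamma(1+\gamma)\le\frac T{\kappa_0}\cdot\frac{(1+u)^2}{1-2u}\le\frac{(1+5u)T}\kappa.\tag{15}$$
Letting $T\to\infty$ and $u\to0$ in (14) and (15) proves the sharpness claim of Theorem 5.2.

We now verify (12). A wrong arm loses at least $\nu H/2\ge B/5$, so
$$V^*_{n+1}(\mathsf{mid})-V^\pi_{n+1}(\mathsf{mid})\ge\frac B5\,(1-w^\pi(i)).$$
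At each step $h\le n$, the adversary may use the kernel $(0,1-\gamma,\gamma)$ against $\pi$. The values of $\mathsf{top}$ and $\mathsf{bot}$ do not depend on the policy. Hence
$$V_h^*(\mathsf{mid})-V_h^\pi(\mathsf{mid})\ge(1-\gamma)\big(V_{h+1}^*(\mathsf{mid})-V_{h+1}^\pi(\mathsf{mid})\big).$$
So the first part of (12) holds with $G=(1-\gamma)^nB/5$. Inequality (13) follows from (15), since $e^{-T}\ge SAH/(200K)$ and $(1+5u)/\kappa\le1$.

For the second part, couple $\mathcal M_i$ with $\mathcal M_0$ until arm $i$ is played. Then $\mathrm{TV}(\mathbf P_0,\mathbf P_i)\le\mathbf P_0(\text{arm }i\text{ is played})$. By (14), these probabilities sum to at most $Ke^{-T}=N/4$.

### D.4 The Case $\kappa_0<2$

Take $n=0$ and $\epsilon=\frac18\sqrt{N/K}$. The only reward is $B/H$, paid at $\mathsf{goal}$ at steps $h>H/2$. Reaching $\mathsf{goal}$ through any arm is thus worth the same amount $B'\ge B/2$. Each arm leads to $\mathsf{goal}$ or $\mathsf{bot}$ with probability $1/2$ each. In $\mathcal M_i$, arm $i$ instead reaches $\mathsf{goal}$ with probability $1/2+\epsilon$.

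Let $\eta\ge0$ be the dual optimizer for an ordinary arm. Since $\lambda>B/2$, we have $\ell_\eta(v)\ge(1-2v/B)_+$ for $v\ge0$. By Lemma 3.1, the robust value of arm $i$ exceeds that of an ordinary arm by at least
$$\epsilon\big(g_\eta(B')-g_\eta(0)\big)\ge\epsilon\int_0^{B/2}(1-2v/B)\,dv=\frac{\epsilon B}4.$$
All other transitions are deterministic. So the first part of (12) holds with $G=\epsilon B/4$, and this satisfies (13) because $\kappa=2$.

Let $T_i$ count the plays of arm $i$. The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbf P_0\|\mathbf P_i)=-\tfrac12\log(1-4\epsilon^2)\,\mathbf E_0T_i\le4\epsilon^2\,\mathbf E_0T_i,$$
as in Lattimore and Szepesvári (2020, Lemma 15.1). By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{2\epsilon^2K/N}<1/4$. This proves (12) and the theorem. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).** *Let $Y_1,\dots,Y_n$ be i.i.d. with variance $\sigma^2$ and $|Y_i-\mathbb EY_i|\le M$. With probability at least $1-2e^{-\xi}$, their average is within $\sqrt{2\sigma^2\xi/n}+M\xi/(3n)$ of its mean.*

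**Lemma E.2.** *For a fixed $g$ of oscillation at most $M$, the bounds (8) hold with probability at least $1-4e^{-\xi}$.*

*Proof.* Apply Lemma E.1 to $g$ and to $f=(g-Pg)^2$. The latter lies in $[0,M^2]$ and has variance at most $M^2\sigma^2$. This gives the first bound in (8), together with
$$|\widehat Pf-\sigma^2|\le\sqrt2M\sigma\varepsilon+M^2\varepsilon^2/3.$$
The second bound in (8) is trivial if $\varepsilon>1$, so assume $\varepsilon\le1$. Since $\sigma\le M/2$, we have $(\widehat Pg-Pg)^2\le1.1M^2\varepsilon^2$. From $\widehat\sigma^2=\widehat Pf-(\widehat Pg-Pg)^2$ we obtain
$$(\sigma-M\varepsilon/\sqrt2)^2-2M^2\varepsilon^2\le\widehat\sigma^2\le(\sigma+M\varepsilon)^2.$$
Hence $|\widehat\sigma-\sigma|\le3M\varepsilon$. ∎

**Lemma E.3.** *Let $Y_1,\dots,Y_K\in[0,1]$ be adapted, with conditional means $\mu_k$ given the past. With probability at least $1-e^{-\iota}$, $\sum_k\mu_k\le2\sum_kY_k+2\iota$.*

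*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\mathbb E\exp\big(\sum_k(\mu_k/2-Y_k)\big)\le1$, and Markov's inequality applies. ∎
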